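\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Dh}{\hat{\mathbf{D}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}

\title{A short proof of synchronization\\ for strongly coupled limit cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Medvedev gives an exponentially stable synchronous limit cycle for
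identical oscillators with strong, linear, separable, dissipative coupling. It
assumes that the local vector field contracts, on average over a period, both
the directions normal to its cycle and the directions left uncoupled. We prove
this theorem with one explicit Lyapunov function, treating full and partial
coupling together. Under the same hypotheses, the proof gives an explicit
sufficient coupling strength, above which the attracting neighborhood and the
constants in the decay estimate can be taken independent of the coupling
strength.
\end{abstract}

\section{Introduction}

Networks of neurons, lasers and electrical circuits are often modeled by
identical oscillators with linear interactions, and a basic question about such
a model is whether the oscillation in unison is stable \cite{PRK}. For weak
coupling, the question is usually reduced to one about phases \cite{Kur}. For
strong coupling, one weighs the dissipation supplied by the coupling against
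the expansion in the local dynamics, as in the work of Afraimovich, Verichev
and Rabinovich \cite{AVR} and of Hale \cite{Hale}.

Medvedev \cite[Theorem~2.10]{Med11} proved a general result of the second kind
for coupling operators $g\,\D\otimes L$ with $g$ large. The network matrix $\D$
is dissipative, but it need not be symmetric and its weights may have either
sign. The matrix $L$ is positive semidefinite and may be singular. The local
cycle is subject to two integral conditions, recalled in
Section~\ref{sec:assumptions}. The proof in \cite{Med11} writes every
oscillator in a moving frame, where the coupling is nonlinear and has to be
expanded. It continues with a change of time, a symmetrizing rescaling, a
perturbation expansion of a multiple eigenvalue, Floquet's theorem, and
successive approximations.

The other customary approach splits the variational equation into modes
\cite{PC}, estimates the Floquet multipliers of each mode, and appeals to the
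Andronov--Witt theorem for nonlinear stability. Shafi, Arcak, Jovanovi\'c and
Packard \cite{SAJP} give tests for the stability of these modes under diffusive
coupling. When $L=I$, the coupling only shifts the Floquet exponents, and the
linear analysis is very short. Pandey, Sen and Kar \cite{PSK} use this, and
point out that it breaks down for partial coupling. We know of no other
published proof of Medvedev's theorem in its full generality.

Here we prove the whole theorem, nonlinear stability included, with one Taylor
expansion, one completion of a square, and one Lyapunov function. Beyond
calculus and linear algebra, we need only the smoothness of the nearest-point
projection onto a closed curve.

Two observations make this possible. First, the moving frame cancels from
Medvedev's condition on partial coupling, up to the derivative of a periodic
function (Lemma~\ref{lem:nu}). What remains is a condition on the Jacobian on
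the fixed subspace $\ker L$. Second, it pays to average the oscillators
\emph{before} introducing a phase. The coupling then disappears from the
equation for the mean and stays exactly linear in the equation for the
differences, so that no remainder contains $g$. As a result the stability
estimate is uniform for large $g$, whereas the neighborhood in
\cite[\S4.3]{Med11} is allowed to depend on $g$.

The individual devices are known. The difference matrix and the average with
respect to a left null vector of $\D$ are taken from \cite{Med11}, where they
are applied to the moving coordinates. Medvedev also remarked in
\cite[\S3]{Med10} that Cartesian differences suffice if one wants
synchronization alone, without a description of the limiting motion. The
splitting into a mean field and errors is standard in control theory
\cite{PL,LS,MPL}. Pogromsky and Nijmeijer \cite{PN} used quadratic Lyapunov
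functions to synchronize systems whose uncoupled variables contract at every
point, and Lemma~\ref{lem:linear} is a quantitative form of Finsler's lemma
\cite{Fin}. Periodic weights on the squared distance to a cycle are a classical
tool for orbital stability; see \cite{HC,Giesl}. Our contribution is to combine
them into a short proof under the hypotheses of \cite{Med11}.

Section~\ref{sec:assumptions} contains the hypotheses and the theorem.
Section~\ref{sec:examples} gives an example and an extension. The proof, which
does not depend on Section~\ref{sec:examples}, occupies
Section~\ref{sec:proof}.

\section{Assumptions and the main result}\label{sec:assumptions}

We use the Euclidean norm and the associated operator norm, and write
$B^s=(B+B^T)/2$. Inequalities between symmetric matrices are inequalities
between their quadratic forms.

\subsection{The local system}

Let $f:\R^n\to\R^n$ be of class $C^2$, and let $u$ be a nonconstant periodic
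solution of $\dot x=f(x)$, with least period $\tau$ and orbit $\cO$. Then $u$
is of class $C^3$ and $u'$ never vanishes. The mean of a periodic function $h$
over a period is denoted by $\av{h}$. Put
\[
J(\theta)=Df(u(\theta)),\qquad v(\theta)=u'(\theta)/|u'(\theta)|.
\]
To state the hypotheses as in \cite{Med11}, complete $v$ to an orthogonal
matrix $E(\theta)=(v(\theta)\;\,Z(\theta))$ of class $C^1$, and set
$A=Z^TJZ-Z^TZ'$. Let $\mu_1(\theta)$ be the largest eigenvalue of
$A^s(\theta)$.

Since $Z^TZ=I$, the matrix $Z^TZ'$ is skew-symmetric. Thus $A^s=Z^TJ^sZ$, and
$\mu_1(\theta)$ is the least number for which
\begin{equation}\label{normal}
r^TJ(\theta)r\le\mu_1(\theta)|r|^2\qquad\text{for all } r\perp u'(\theta).
\end{equation}
The function $\mu_1$ is continuous and $\tau$-periodic.

\begin{assum}\label{as:cycle}
$\mu:=-\av{\mu_1}>0$.
\end{assum}

\subsection{The coupling}

The network consists of $N\ge2$ oscillators $x_1,\dots,x_N\in\R^n$ governed by
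\begin{equation}\label{coupled}
\dot x=F(x)+g(\D\otimes L)x,\qquad
x=(x_1,\dots,x_N),\quad F(x)=(f(x_1),\dots,f(x_N)),
\end{equation}
where $\D\in\R^{N\times N}$, $L\in\R^{n\times n}$ and $g\ge0$. Let
$\one=(1,\dots,1)^T\in\R^N$, and define $\bS:\R^N\to\R^{N-1}$ by
$(\bS z)_i=z_{i+1}-z_i$. This map is onto, with kernel $\Span\{\one\}$. Hence,
if $\D\one=0$, there is a unique matrix $\Dh$ with $\bS\D=\Dh\bS$.

\begin{assum}\label{as:coupling}
The matrix $L$ is symmetric and positive semidefinite. The matrix $\D$ is
\emph{dissipative}: $\ker\D=\Span\{\one\}$, and $\Dh^s\le-\alpha I$ for some
$\alpha>0$.
\end{assum}

It follows that $\one\otimes u(t)$ solves (\ref{coupled}). Its orbit $\Gamma$
is the \emph{synchronous cycle}. The coupling is called \emph{full} if $L$ is
invertible and \emph{partial} otherwise. In the partial case, let the columns
of $P$ be an orthonormal basis of $\ker L$, put $c=v^TJv$, and let
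$\lambda_1(\theta)$ be the largest eigenvalue of
\begin{equation}\label{G}
G=P^TE
\begin{pmatrix} c/2 & v^TJ^sZ\\ Z^TJ^sv & A^s-(c/2)I\end{pmatrix}
E^TP .
\end{equation}
This is the matrix of \cite[(2.27)--(2.28)]{Med11}.

\begin{assum}\label{as:partial}
If the coupling is partial, then $\av{\lambda_1}<0$.
\end{assum}

We now remove the frame from this condition. Let $\nu(\theta)$ be the largest
eigenvalue of $P^TJ^s(\theta)P$ if the coupling is partial, and let
$\nu=\mu_1$ if it is full. In both cases $\nu$ is continuous and
$\tau$-periodic.

\begin{lem}\label{lem:nu}
Under Assumptions~\ref{as:cycle}--\ref{as:partial}, we have
$\lambda:=-\av{\nu}>0$, $L\neq0$, and
\begin{equation}\label{kernel}
p^TJ(\theta)p\le\nu(\theta)|p|^2\qquad\text{for all } p\in\ker L .
\end{equation}
\end{lem}

\begin{proof}
For full coupling, $\lambda=\mu$ and $\ker L=\{0\}$. For partial coupling,
(\ref{kernel}) holds by the definition of $\nu$. Since $A^s=Z^TJ^sZ$, the block
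matrix in (\ref{G}) equals $E^TJ^sE-(c/2)I$. Therefore
\[
G=P^TJ^sP-(c/2)I,\qquad \lambda_1=\nu-c/2 .
\]
From $u''=Ju'$ we get $c=(\log|u'|)'$. So $\av{c}=0$ and
$\av{\nu}=\av{\lambda_1}<0$. Finally, if $L=0$, then (\ref{kernel}) with $p=v$
would give $\av{\nu}\ge\av{c}=0$.
\end{proof}

Let $\beta$ be the smallest positive eigenvalue of $L$, and put
\begin{equation}\label{g0}
M=\max_\theta\|J^s(\theta)-\nu(\theta)I\|,\qquad
g_0=\frac{2M^2}{\alpha\beta\lambda}.
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:cycle}--\ref{as:partial} hold. Then $\Gamma$ is an
exponentially stable limit cycle of (\ref{coupled}) for every $g\ge g_0$.

More precisely, for $0<\kappa<\min\{\mu,\lambda/2\}$ there are $\delta,C>0$,
independent of $g\ge g_0$, with the following property. Every solution with
$\dist(x(0),\Gamma)\le\delta$ exists for all $t\ge0$ and has an asymptotic
phase $\theta_*\in\R$ such that
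\begin{equation}\label{decay}
|x(t)-\one\otimes u(t+\theta_*)|\le Ce^{-\kappa t}\dist(x(0),\Gamma),
\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{rem}
These are the hypotheses of \cite[Theorem~2.10]{Med11}. There $u$ has period
$1$, and the means are written as integrals over $[0,1]$. The conclusion there
is exponential stability for all sufficiently large $g$.
\end{rem}

\section{Discussion and examples}\label{sec:examples}

We evaluate $g_0$ for the planar oscillator considered in \cite[\S3.1]{Med11},
and then show that the proof covers a larger class of networks.

\subsection{The radially symmetric oscillator}

Let $f(x)=(1-|x|^2)x+\Omega x$ on $\R^2$, where $\Omega$ is the rotation by
$\pi/2$, and let $L=\diag(1,0)$. Then $u(\theta)=(\cos\theta,\sin\theta)^T$ and
$J^s=-2uu^T$, so
\[
\mu_1=-2,\qquad \lambda_1=\nu=-2\sin^2\theta,\qquad \lambda=\beta=1 .
\]
The eigenvalues of $J^s-\nu I$ are $2\sin^2\theta$ and $-2\cos^2\theta$. Hence
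$M=2$, and $g_0=8/\alpha$ for any dissipative $\D$. For all-to-all coupling,
$\D=\one\one^T-NI$, we have $\Dh=-NI$ and $g_0=8/N$. These values are
sufficient for synchronization; we do not claim that they are sharp.

\subsection{Networks that are not dissipative}

\begin{cor}\label{cor:hurwitz}
Keep the hypotheses of Theorem~\ref{thm:main} on $f$, $u$ and $L$. Suppose that
$\D\one=0$, that $0$ is an algebraically simple eigenvalue of $\D$, and that
all other eigenvalues have negative real parts. Then the conclusion of the
theorem holds, with a suitable $\alpha>0$ in (\ref{g0}).
\end{cor}

\begin{proof}
Besides $\D\one=0$, Section~\ref{sec:proof} uses only the following properties
of the network:
\[
\ker\bS=\Span\{\one\},\qquad \bS\D=\Dh\bS,\qquad \Dh^s\le-\alpha I .
\]
The matrix $\Dh$ represents $\D$ on $\R^N/\Span\{\one\}$, so its eigenvalues
have negative real parts. Hence $W=\int_0^\infty e^{t\Dh^T}e^{t\Dh}\,dt$ is
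positive definite and solves Lyapunov's equation $W\Dh+\Dh^TW=-I$. Replace
$\bS$ by $W^{1/2}\bS$ and $\Dh$ by $W^{1/2}\Dh W^{-1/2}$. The latter matrix has
symmetric part $-W^{-1}/2$, so all three properties hold.
\end{proof}

The corollary applies to every connected undirected network with positive
weights. Such networks are described as dissipative in
\cite[Example~3.2]{Med11}, but they need not be. The weighted path on three
vertices with $\D=-\bS^T\diag(1,15)\,\bS$ has
\[
\Dh=\begin{pmatrix}-2&15\\1&-30\end{pmatrix},\qquad \det\Dh^s=-4<0 .
\]
Corollary~\ref{cor:hurwitz} shows that the networks of that example
nevertheless synchronize under strong coupling.

\section{The proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write equations for the mean and the differences in \S\ref{ss:coord}, bound
the linear part of the second equation in \S\ref{ss:linear}, and conclude in
\S\ref{ss:lyap}. All constants, including those in $O(\cdot)$, are independent
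of $g$.

\subsection{The coordinates near the synchronous cycle}\label{ss:coord}

The vector $\one$ is not in the range of $\D$. Indeed, $\D z=\one$ would give
$\Dh\bS z=\bS\one=0$. Since $\Dh$ is invertible, $z$ would be a multiple of
$\one$, and then $\D z=0$. We may therefore choose $\xi\in\R^N$ with
$\xi^T\D=0$ and $\xi^T\one=1$. Define the mean and the differences by
\[
m=(\xi^T\otimes I)x,\qquad y=(\bS\otimes I)x .
\]
If $y=0$, then every $x_i$ equals $m$. So $x\mapsto(m,y)$ is a linear
isomorphism, and it carries $\Gamma$ to $\cO\times\{0\}$. Consequently
\[
\rho:=\bigl(\dist(m,\cO)^2+|y|^2\bigr)^{1/2}
\]
lies between two positive constant multiples of $\dist(x,\Gamma)$.

Only the mean is given a phase. We use the tubular neighborhood theorem in the
following form (see \cite{Foote}): near a compact embedded $C^k$ submanifold of
$\R^n$, $k\ge2$, every point has a unique nearest point on the submanifold, and
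the nearest-point map is of class $C^{k-1}$. Thus every $m$ near $\cO$ has a
unique nearest point $u(\Theta(m))$ on $\cO$, where $\Theta$ is a $C^2$ map
into $\R/\tau\mathbb{Z}$. We work in a compact set $\{\rho\le\rho_0\}$, with
$\rho_0>0$ so small that $\Theta(m)$ is defined there. Put
\[
\theta=\Theta(m),\qquad r=m-u(\theta),\qquad h=x-\one\otimes u(\theta).
\]
Then $r\perp u'(\theta)$ and $\rho^2=|r|^2+|y|^2$. The isomorphism above sends
$h$ to $(r,y)$, so $h=O(\rho)$.

By Taylor's formula for $f$ at $u(\theta)$, system (\ref{coupled}) reads
\[
\dot x=\one\otimes u'(\theta)+(I\otimes J(\theta))h
+g(\D\otimes L)x+O(\rho^2).
\]
The coupling term has not been expanded, so the remainder does not involve $g$.
Apply $\xi^T\otimes I$ and $\bS\otimes I$, and use $\xi^T\D=0$ and
$\bS\D=\Dh\bS$:
\begin{align}
\dot m&=u'(\theta)+J(\theta)r+O(\rho^2),\label{mean}\\
\dot y&=\bigl(I\otimes J(\theta)+g\,\Dh\otimes L\bigr)y+O(\rho^2).\label{diff}
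\end{align}
Differentiating $\Theta(u(s))=s$ gives $\nabla\Theta(u(s))^Tu'(s)=1$. Since
$\nabla\Theta(m)=\nabla\Theta(u(\theta))+O(\rho)$, it follows from (\ref{mean})
that
\begin{equation}\label{phase}
\dot\theta=\nabla\Theta(m)^T\dot m=1+O(\rho).
\end{equation}

\subsection{The linear part}\label{ss:linear}

\begin{lem}\label{lem:linear}
For $g\ge g_0$ and all $\theta$ and $y$,
\[
y^T\bigl(I\otimes J(\theta)+g\,\Dh\otimes L\bigr)y
\le\bigl(\nu(\theta)+\lambda/2\bigr)|y|^2 .
\]
\end{lem}

\begin{proof}
The Kronecker product of the positive semidefinite matrices $-\Dh^s-\alpha I$
and $L$ is positive semidefinite. Hence
$(\Dh\otimes L)^s=\Dh^s\otimes L\le-\alpha\,I\otimes L$. With $H=J^s-\nu I$, it
therefore suffices to show, for each block $w\in\R^n$ of $y$, that
\[
w^THw\le\tfrac{\lambda}{2}|w|^2+g\alpha\,w^TLw .
\]
Write $w=p+q$ with $p\in\ker L$ and $q\perp\ker L$. Then $p^THp\le0$ by
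(\ref{kernel}), and $|w+p|\le2|w|$. Thus
\[
w^THw=p^THp+(w+p)^THq\le2M|w||q|
\le\frac{\lambda}{2}|w|^2+\frac{2M^2}{\lambda}|q|^2 .
\]
The last term equals $g_0\alpha\beta|q|^2$, which is at most $g\alpha\,w^TLw$.
\end{proof}

\subsection{The Lyapunov function}\label{ss:lyap}

Let $g\ge g_0$. We have $\dot r=\dot m-u'(\theta)\dot\theta$ and
$r\perp u'(\theta)$, so (\ref{mean}) gives
$r^T\dot r=r^TJ(\theta)r+O(\rho^3)$. By (\ref{normal}), (\ref{diff}) and
Lemma~\ref{lem:linear},
\begin{equation}\label{energy}
r^T\dot r\le\mu_1(\theta)|r|^2+O(\rho^3),\qquad
y^T\dot y\le\bigl(\nu(\theta)+\lambda/2\bigr)|y|^2+O(\rho^3).
\end{equation}
Both coefficients have negative mean. To replace them by their means, introduce
the weights
\[
a(\theta)=\exp\Bigl(-2\int_0^\theta(\mu_1(s)+\mu)\,ds\Bigr),\qquad
b(\theta)=\exp\Bigl(-2\int_0^\theta(\nu(s)+\lambda)\,ds\Bigr).
\]
They are positive and of class $C^1$, and they are $\tau$-periodic because the
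integrands have mean zero. Hence the function
\[
V=a(\theta)|r|^2+b(\theta)|y|^2
\]
satisfies $K^{-1}\rho^2\le V\le K\rho^2$ for some $K\ge1$. By (\ref{phase}) and
(\ref{energy}),
\begin{align*}
\dot V&\le(a'+2\mu_1a)|r|^2+\bigl(b'+(2\nu+\lambda)b\bigr)|y|^2+O(\rho^3)\\
&=-2\mu\,a|r|^2-\lambda\,b|y|^2+O(\rho^3).
\end{align*}
Since $2\kappa<\min\{2\mu,\lambda\}$, we can decrease $\rho_0$, independently
of $g$, so that $\dot V\le-2\kappa V$ on $\{\rho\le\rho_0\}$. As long as a
solution stays in this set, it therefore obeys
\begin{equation}\label{rho}
\rho(t)\le Ke^{-\kappa t}\rho(0).
\end{equation}
Choose $\delta>0$ so that $\dist(x(0),\Gamma)\le\delta$ implies
$K\rho(0)<\rho_0$. By (\ref{rho}), $\rho(t)$ then never reaches $\rho_0$. The
solution remains in a compact set, exists for all $t\ge0$, and satisfies
(\ref{rho}) throughout. This is exponential orbital stability.

It remains to find the asymptotic phase. Lift $\theta(t)$ to $\R$. By
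(\ref{phase}) and (\ref{rho}), $\dot\theta-1=O(e^{-\kappa t}\rho(0))$. So
$\theta(t)-t$ has a limit $\theta_*$, and
$\theta(t)-t-\theta_*=O(e^{-\kappa t}\rho(0))$. Therefore
\[
|x(t)-\one\otimes u(t+\theta_*)|
\le|h(t)|+\sqrt N\,\max|u'|\;|\theta(t)-t-\theta_*|
=O(e^{-\kappa t}\rho(0)).
\]
As $\rho(0)=O(\dist(x(0),\Gamma))$, this proves (\ref{decay}). \qed

\end{document}
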